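# The Quadratic Cost of Sketching Sampled Streams for Acyclic Joins

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sketching a sample of a stream saves time, but the sketch has to grow to keep its accuracy. For two relations sampled at rates $p$ and $q$, the estimator of Rusu and Dobra uses $O(1/(pq\varepsilon^2))$ counters to approximate the size of join within $\varepsilon$ times the product of the Euclidean norms of the frequency vectors. For self-join size, the corresponding factor $1/p^2$ is known to be reducible to about $1/p$.**

We prove that no such reduction exists for the size of join. For $\varepsilon$ below an absolute constant, every one-pass algorithm needs $\Omega(1/(pq\varepsilon^2))$ bits, even on arbitrarily long streams. This holds for Bernoulli sampling and for sampling with or without replacement. We then consider a fixed acyclic join of $r$ relations, each Bernoulli sampled at rate $p$. The direct extension of the estimator loses a factor $p^{-r}$ in variance. We construct an estimator that uses only $p^{-2}$ space, up to factors polynomial in $1/\varepsilon$ and in the logarithms of the parameters, provided the relations are sufficiently large. The optimal exponent of $1/p$ is therefore two for every acyclic join of at least two relations.

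## I. Introduction

A system that cannot keep up with a data stream can drop tuples at random and sketch the rest. Rusu and Dobra [1] derived the variance of the resulting estimator. It has a sampling term, a sketching term, and an interaction term. For relations $F$ and $G$ sampled at small rates $p$ and $q$, the interaction term contains a part of order $|F||G|/(pqb)$, where $b$ is the number of counters. Relative to the usual error scale of sketches, the sampling term vanishes as the streams grow. The interaction term need not vanish, so it determines the memory cost of load shedding.

There is good reason to suspect that this cost is a defect of the estimator. McGregor, Pavan, Tirthapura, and Woodruff [2] replaced $1/p^2$ by $1/p$, up to logarithmic factors, for self-join size. Without sampling, size of join and self-join size are essentially equivalent problems. The question is more pressing for joins of several relations, where each sampled relation contributes another factor $1/p$.

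In this paper we determine how many of these factors are necessary. Error is measured as for AGMS sketches, relative to the product of the Euclidean norms of the relations. Our contributions are:

- We prove that one-pass estimation of the size of join requires $\Omega(1/(pq\varepsilon^2))$ bits for $\varepsilon\le 1/2000$. The estimator in [1] is thus optimal in $p$, $q$, and $\varepsilon$ simultaneously, up to the number of bits in a counter.
- We obtain the bound from a generic argument and instantiate it for all three types of sampling in [1].
- We show that further relations do not increase the exponent. For every fixed acyclic join of sufficiently large relations under Bernoulli sampling, $p^{-2}$ space suffices, up to logarithmic factors and a polynomial in $1/\varepsilon$. Each sampled tuple changes a constant number of counters.

Section II defines the problem. Sections III and IV collect facts about sampling and sketches, and Section V applies them to the existing estimators. The lower bound is proved in Section VI and the new estimator is given in Section VII. Section VIII concludes.

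### Related Work

AGMS sketches [3], [4] and F-AGMS sketches [5], [6] estimate binary joins. Dobra et al. [7] extend AGMS sketches to acyclic joins.

The closest work on sampled streams is [1], [2]. Lower bounds for frequency moments of sampled streams follow from the *needle problem*, in which one value is planted in a uniform stream. Lovett and Zhang [8] and Braverman et al. [9] proved essentially tight bounds for that problem. The resulting bounds for the second moment are linear in $1/p$. We know of no earlier bound for joins that grows as $1/(pq)$, and of no analysis of the space needed for sampled multi-way joins.

Our Proposition 7 is a quantitative one-pass needle bound in which the needle is revealed at the end. Cutting the stream into intervals with one needle each is used in [8], and the Hellinger method comes from [10]. What produces the factor $1/(pq)$ is planting many values and letting the second sample reveal only a fraction of them.

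Our estimator borrows sample-and-hold marking [11], the separate treatment of frequent values [12], spectral approximation of a sampled matrix [13], and the projection of a tensor one mode at a time [14]. None of these alone removes the sampling noise from every relation. We split the join into a constant number of parts so that some method applies to each relation in each part.

## II. Preliminaries

An acyclic join is described by a tree with $r\ge2$ nodes and maximum degree $\Delta$. Each edge is a join attribute with domain $[D]$. Each node $v$ is a relation over its incident attributes, with duplicates allowed. Its frequency tensor $f_v$ has one index for each incident edge.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a tensor and $\|\cdot\|_{\rm op}$ for the spectral norm of a matrix. Let
$$m_v=\|f_v\|_1,\qquad \nu_v=\|f_v\|,\qquad \nu=\prod_v\nu_v .$$
Frequencies are nonnegative integers, so $\nu_v\le m_v\le\nu_v^2$.

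For tensors $X_v$ placed on the nodes, their contraction is
$$J(X)=\sum_{(i_e)}\ \prod_v X_v\big((i_e)_{e\ni v}\big).$$
The size of join is $J(f)$. For two relations with frequency vectors $f,g$, it is $\sum_i f_ig_i$. An *$\varepsilon$-estimate* is a number that lies within $\varepsilon\nu$ of $J(f)$ with probability at least $2/3$, over both the sampling and the algorithm.

We write $X\times_eY$ for the contraction of two tensors along $e$. We write $X^{(e)}$ for $X$ arranged as a matrix with rows indexed by $e$. Cauchy–Schwarz gives $\|X\times_eY\|\le\|X\|\|Y\|$. Each branch at a node $x$ contracts to a vector, so for every edge $e$ at $x$,
$$|J(X)|\le\|X_x^{(e)}\|_{\rm op}\prod_{v\ne x}\|X_v\|\le\prod_v\|X_v\|. \tag{1}$$

The relations arrive as insertion-only streams, interleaved in an arbitrary fixed order. They are sampled independently, and the algorithm makes one pass over the samples. An algorithm uses $s$ bits if it has at most $2^s$ states between tuples. In the lower bounds it also has free access to random bits, a clock, and the sizes of the relations.

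## III. Sampling

Bernoulli sampling at rate $p$ keeps each tuple independently with probability $p$. Sampling with or without replacement at rate $p$ draws $\lfloor p|F|\rfloor$ tuples from $F$.

Throughout, $f'$ is the frequency tensor of the sample *divided by the sampling fraction*, so that $E[f']=f$. The binomial, multinomial, and hypergeometric covariance formulas all give
$$\operatorname{Cov}[f']\preceq \operatorname{diag}(f)/p, \tag{2}$$
where $p$ is the exact sampling fraction.

*Proposition 1 (Sampling Error):* Let $A'$ come from a Bernoulli sample at rate $\rho$ of a relation with frequency tensor $A$. Let $L$ be a fixed linear map, and let $\mathbf e_t$ be the unit tensor of cell $t$. Then
$$E\|L(A'-A)\|^2\le\frac1\rho\sum_tA(t)\|L\mathbf e_t\|^2,\qquad E\|A'\|^2\le\frac{\|A\|^2}{\rho}.$$

*Proof:* The entries of $A'-A$ are independent and centered, with variances $A(t)(1-\rho)/\rho$. The second inequality also uses $\|A\|_1\le\|A\|^2$. ∎

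## IV. Sketches

An *F-AGMS map of width $b$* is a random linear map $\Pi\mathbf e_i=\xi_i\mathbf e_{\pi(i)}$. The signs $\xi_i$ are 4-wise independent. The hash function $\pi$ is independent of them, uniform on $[b]$, and $\max(2,\lceil\log_2b\rceil)$-wise independent. For fixed vectors $x,y$, the product $\langle\Pi x,\Pi y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/b$ [5], [6]. A map can be applied to a tensor along any one index.

*Proposition 2 (Sketch Error):* Let $\Pi$ have width $b$ and act along $e$. Let $Q$ be a fixed orthogonal projection of rank $t$ along $e$. For fixed tensors $X,Y$:

(a) $E\|\Pi X\|^2=\|X\|^2$.

(b) $E\|\Pi X\times_e\Pi Y-X\times_eY\|^2\le2\|X\|^2\|Y\|^2/b$.

(c) $E\|Q(\Pi^T\Pi-I)X\|^2\le2t\|X\|^2/b$.

(d) Suppose each edge of the tree receives an independent map of width $b$, applied at both endpoints. Then $J(X)$ changes by at most $(r-1)\sqrt{2/b}\prod_v\|X_v\|$ in root mean square.

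*Proof:* Parts (a) and (b) follow by summing the vector statements over the other indices. Part (c) is (b) with $Y$ an orthonormal basis of the range of $Q$. For (d), insert the maps one edge at a time. The two sides of that edge contract to vectors, so (b) bounds the change and (a) accounts for the earlier maps. ∎

*Proposition 3 (Bucket Load):* Suppose weights $0\le c_i\le\tau$ with $\sum_ic_i\le b\tau$ are hashed by $\pi$ into $b\ge2$ buckets. The expected maximum weight of a bucket is at most $2\tau\lceil\log_2b\rceil$.

*Proof:* Put $j=\lceil\log_2b\rceil$. Expand the $j$-th moment of the weight of a bucket according to which indices coincide. There are at most $j^j$ partitions, and a block of size $a$ contributes at most $\sum_ic_i^a/b\le\tau^a$. The expected maximum is therefore at most $(b\,j^j\tau^j)^{1/j}\le2j\tau$. ∎

## V. Sketches over Samples

We first express the guarantee of [1] as a space bound.

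*Proposition 4 (Size of Join, after [1]):* For each of the three types of sampling, $O(1/(pq\varepsilon^2))$ counters give an $\varepsilon$-estimate, provided $p\|f\|$ and $q\|g\|$ exceed a sufficiently large constant times $\varepsilon^{-2}$.

*Proof:* By (2) and Proposition 2, the unbiased estimator $\langle\Pi f',\Pi g'\rangle$ has variance at most
$$\|f\|^2\|g\|^2\left(\frac1{p\|f\|}+\frac1{q\|g\|}+\frac1{pq\|f\|\|g\|}+\frac8{pqb}\right).$$
Apply Chebyshev's inequality. ∎

For more relations, the direct extension applies the sketch of [7] to the samples. With an independent family of 4-wise independent signs $\xi^e$ for each edge, the basic estimator is
$$X=\prod_v\Big(\sum_tf'_v(t)\prod_{e\ni v}\xi^e_{t_e}\Big).$$

*Proposition 5 (Product Estimator):* Suppose all frequencies are $0$ or $1$ and sampling is Bernoulli at rate $p$. The average of $b$ basic estimators over the same samples has variance at least $(p^{-r}-1)\nu^2/b$.

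*Proof:* Every monomial in the expansion of $X^2$ has nonnegative expectation. Keeping those in which each relation uses the same cell twice gives $E[X^2]\ge\prod_vE\|f'_v\|^2=p^{-r}\nu^2$. Also $0\le E[X]=J(f)\le\nu$. Two basic estimators are independent and identically distributed given the samples, so their covariance is nonnegative. ∎

## VI. A Lower Bound for the Size of Join

*Proposition 6 (Size of Join):* Let $p,q\in(0,1]$, $0<\varepsilon\le1/2000$, and $n\ge100$. There are $m,D=\Theta(n/(p\varepsilon)^2)$ for which the following holds under each of the three types of sampling. Suppose a one-pass algorithm reads a rate-$p$ sample of $F$ and then a rate-$q$ sample of $G$. If it returns an $\varepsilon$-estimate for all relations over $[D]$ with $|F|=m$ and $|G|=n$, then it uses $\Omega(1/(pq\varepsilon^2))$ bits.

The implied constants are absolute. Since $n$ is arbitrary, the bound applies when the samples are large enough to make the sampling error negligible.

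The hard relation $F$ contains $n$ planted values, each with frequency of order $1/p$. A planted value occurs only a constant number of times in the sample on average, and the planted tuples form a fraction of order $p\varepsilon^2$ of it. The relation $G$ lists either the planted values or unrelated ones. Its sample reveals only a fraction $q$ of that list, after $F$ has passed.

### A. Generic Sampling

For distributions on a finite set, let $d(P,Q)=\|\sqrt P-\sqrt Q\|$. We use the following standard properties of this Hellinger distance. It is a metric, it dominates total variation, and it does not increase under a common randomized map. Its square is jointly convex and is at most the Kullback–Leibler divergence.

In this subsection, a *machine* has at most $2^s$ states and reads $N$ values. Its transitions may depend on time and on fresh independent coins.

*Proposition 7 (One Planted Value):* Let $Q$ be the law of the final state on independent uniform inputs from $[D]$. Let $P_a$ be its law when each input is independently replaced by $a$ with probability $\theta$. For uniform $a\in[D]$,
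$$E_a\,d^2(P_a,Q)\le\theta s(N\theta+2)^2 .$$

*Proof:* Let $M_u$ be the state after the uniform inputs $X_1,\dots,X_u$. For $t\le u$ put
$$\delta(t,u)=E_a\,d^2\big(\operatorname{law}(M_u\mid X_t=a),\operatorname{law}(M_u)\big).$$
This is at most the mutual information $I(X_t;M_u)$. The inputs are independent, so
$$\sum_{t\le u}\delta(t,u)\le I(X_1,\dots,X_u;M_u)\le s. \tag{3}$$

Condition on the set $A=\{t_1<\dots<t_j\}$ of replaced positions, and put $t_{j+1}=N+1$. Let $P_a^i$ be the law of the final state when only $t_i,\dots,t_j$ are replaced. Thus $P_a^{j+1}=Q$.

Up to time $t_{i+1}-1$, the experiment for $P_a^i$ has one replacement, at $t_i$, and the experiment for $P_a^{i+1}$ has none. After that time, both apply the same randomized map to the state. Hence $E_a\,d^2(P_a^i,P_a^{i+1})\le\delta(t_i,t_{i+1}-1)$. The triangle and Cauchy–Schwarz inequalities give
$$E_a\,d^2(P_a^1,Q)\le|A|\sum_{i=1}^j\delta(t_i,t_{i+1}-1).$$

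Now average over $A$, using convexity. A term $\delta(t,u)$ with $u<N$ occurs only if $t,u+1\in A$, an event of probability $\theta^2$. A term $\delta(t,N)$ occurs only if $t\in A$, an event of probability $\theta$. Given either event, the expected size of $A$ is at most $N\theta+2$. By (3), the average is at most $(N\theta+2)(N\theta^2s+\theta s)$. ∎

Let $z=(z_1,\dots,z_n)$ be uniform in $[D]^n$. For $n\theta\le1/2$, define
$$\mu_z=(1-n\theta)\operatorname{Unif}[D]+\theta\sum_{j=1}^n\delta_{z_j}, \tag{4}$$
where $\delta_a$ is the point mass at $a$.

*Proposition 8 (Many Planted Values):* Let $M$ be the final state on $N$ independent draws from $\mu_z$. For a fixed $R\subseteq[n]$, let $z_R=(z_j)_{j\in R}$. Then
$$d^2\big(\operatorname{law}(M,z_R),\ \operatorname{law}(M)\otimes\operatorname{law}(z_R)\big)\le16|R|\,\theta s(N\theta+1)^2 .$$

*Proof:* Let $P_z$ be the law of $M$ given $z$. Let $P_z^{-j}$ be the law obtained when $\delta_{z_j}$ in (4) is replaced by the uniform distribution. It does not depend on $z_j$.

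Fix all coordinates except $z_j$. Modify the machine so that, for each $i\ne j$, it substitutes $z_i$ for its current input with probability $\theta$. This needs no extra states. Apply Proposition 7 to the modified machine with planting probability $\theta/(1-(n-1)\theta)\le2\theta$. The result is
$$E_z\,d^2(P_z,P_z^{-j})\le8\theta s(N\theta+1)^2. \tag{5}$$

Define vectors indexed by the states,
$$\psi=\sqrt{E[P_z\mid z_R]},\qquad\psi_j=\sqrt{E[P_z^{-j}\mid z_R]}.$$
The Efron–Stein inequality [15] says that a function $\phi$ of independent variables satisfies $\operatorname{Var}[\phi]\le\sum_jE(\phi-\phi_j)^2$ whenever $\phi_j$ does not depend on variable $j$. Apply it to each entry of $\psi$, and then use convexity of $d^2$:
$$E\|\psi-E\psi\|^2\le\sum_{j\in R}E\|\psi-\psi_j\|^2\le\sum_{j\in R}E_z\,d^2(P_z,P_z^{-j}).$$
Let $\tilde\psi$ be an independent copy of $\psi$. By convexity again, the squared distance in the statement is at most $E\|\psi-\tilde\psi\|^2=2E\|\psi-E\psi\|^2$. Equation (5) completes the proof. ∎

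### B. Bernoulli Sampling

We now prove Proposition 6. Set
$$x=\lceil100/p\rceil,\qquad m=\left\lfloor\frac{nx^2}{(2000\varepsilon)^2}\right\rfloor,\qquad D=m-nx,\qquad\theta=\frac xm .$$
Then $m\ge nx^2$, $D\ge m/2$, $n\theta\le1/100$, and $n\theta=O(p\varepsilon^2)$. If $c$ is the frequency vector of $z$, then $m\mu_z(i)=1+xc_i$.

Let $F$ consist of $m$ independent draws from $\mu_z$. In the *matching case*, $G$ is the list $z$. In the *independent case*, $G$ is an independent uniform list of length $n$.

We first check that an $\varepsilon$-estimate separates the cases. In both,
$$E\|g\|^2=E\|c\|^2\le n+n^2/D\le2n,$$
$$E\|f\|^2\le m+D+2nx+x^2E\|c\|^2\le5m.$$
By Markov's inequality, except with probability $0.02$ the permitted error is at most $\varepsilon\sqrt{500m\cdot200n}<0.16nx$.

In the matching case, the size of join is at least the number of draws from the planted part of (4). This number is binomial with mean $nx\ge10^4$. By Chebyshev's inequality it is at least $0.9nx$, except with probability $0.01$.

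In the independent case, the expected size of join is $nm/D\le2n$. It is therefore at most $0.4nx$, except with probability $0.05$.

Consequently, the probabilities that the estimate exceeds $0.65nx$ in the two cases differ by at least $1/3-0.1>1/5$.

Next we bound this difference in terms of $s$. Condition on the random bits of the algorithm, the size $N$ of the sample of $F$, and the positions sampled from $G$. Let $R$ be the set of those positions. Given $z$, the sample of $F$ consists of $N$ independent draws from $\mu_z$. Let $M$ be the state after it has been read.

The output is determined by $M$ and the entries of $G$ in $R$. This pair has the law of $(M,z_R)$ in the matching case, and the product of its marginals in the independent case. Proposition 8 and Jensen's inequality give
$$\frac1{25}\le16\,\theta s\;E\big[|R|(N\theta+1)^2\big]. \tag{6}$$
The variables $R$ and $N$ are independent, with $E|R|\le qn$ and $E[N^2]\le(pm)^2+pm$. Since $pm\theta=px\le101$, the right side of (6) is $O(qn\theta s)=O(pq\varepsilon^2s)$. This proves the bound.

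### C. Sampling with replacement

Let $F$ have frequency vector exactly $1+xc$. Its size is $D+nx=m$, and a sample with replacement consists of independent draws from $\mu_z$.

The bounds on the norms and on the independent case are unchanged. In the matching case the size of join is always at least $nx$. We have $N\le pm$, and the set $R$ of distinct positions sampled from $G$ has size at most $qn$. Equation (6) gives the same conclusion.

### D. Sampling without replacement

Use the relations of Section VI-B. Given $z$, the values at distinct sampled positions of $F$ are independent draws from $\mu_z$. Again $N\le pm$ and $|R|\le qn$, so (6) applies. This completes the proof of Proposition 6. ∎

### E. Discussion

The usual reduction from size of join to self-join size rescales one relation so that the two norms agree, and then expands $\|f+\lambda g\|^2$. Sampling obstructs this reduction. A tuple of weight $\lambda$ is kept or dropped as a whole, which differs from sampling $\lambda$ unit tuples independently. In our instance $\lambda$ is of order $1/(p\varepsilon)$. This is why Proposition 6 is consistent with the self-join algorithm of [2].

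The bound extends to every tree.

*Proposition 9 (Acyclic Join, Lower Bound):* For every join tree with $r\ge2$ and every $\varepsilon\le1/2000$, one-pass $\varepsilon$-estimation from rate-$p$ samples requires $\Omega(1/(p\varepsilon)^2)$ bits. This holds for every $n\ge100$ on relations with between $n$ and $O(n/(p\varepsilon)^2)$ tuples.

*Proof:* Place $F$ and $G$ at the ends of an edge and make all other attributes constant. Let each other relation consist of $n$ copies of its constant tuple. Both the size of join and $\nu$ are multiplied by $n^{r-2}$. The additional samples can be simulated with free randomness, so Proposition 6 applies. ∎

## VII. Sketches over Samples for Acyclic Joins

Fix the join tree. Constants in this section may depend on it. Let $m$ be a known upper bound on the sizes of the relations, and put $\Lambda=2+\lceil\log_2(mD/(p\varepsilon))\rceil$.

*Proposition 10 (Acyclic Join, Upper Bound):* There is a constant $C$ such that the following holds for all $p,\varepsilon\in(0,1]$. If $\nu_v\ge(\Lambda/(p\varepsilon))^C$ for every $v$, then an $\varepsilon$-estimate can be computed in one pass over Bernoulli samples at rate $p$, using
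$$O\big(\Lambda^6\,p^{-2}\,\varepsilon^{-2\Delta-4}\big)$$
words of $O(\Lambda)$ bits. Each sampled tuple causes $O(1)$ counter updates, hash evaluations, and dictionary operations. The estimate is computed from the summary with $O(1)$ singular value decompositions and a number of arithmetic operations polynomial in $\Lambda/(p\varepsilon)$.

Since $\nu_v^2\ge m_v$, the hypothesis holds whenever each relation has at least $(\Lambda/(p\varepsilon))^{2C}$ tuples, whatever its frequency distribution.

It suffices to obtain error $O(\varepsilon\nu)$ and then rescale $\varepsilon$. Set
$$\rho=p/3,\qquad\ell=\varepsilon^{-2},\qquad k=\Lambda^3\ell^2/\rho,\qquad h=C_0k\Lambda^2,\qquad w=h\ell/\rho,$$
where $\ell,k,w$ are rounded up to powers of two and $C_0\ge1$ is chosen below. For $C$ large enough, the hypothesis implies
$$\nu_v\ge h^\Delta/(\rho\varepsilon)^2. \tag{7}$$

We turn each input sample into three independent Bernoulli samples at rate $\rho$. To do so, assign a received tuple to each nonempty set $B\subseteq\{1,2,3\}$ of samples with probability $\rho^{|B|}(1-\rho)^{3-|B|}/p$. These probabilities sum to at most one, and the tuple is discarded otherwise.

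### A. Heavy and Light Attributes

The $j$-th tuple in the first sample of relation $v$ becomes a *marker* with probability $\min(1,K/j)$, where $K=C_1k\Lambda$. A marker inserts its value on each attribute $e$ into a set $H_{v,e}$. The algorithm gives up if a set exceeds size $h$.

A tuple of the original stream is *light on $e$* if its value is outside $H_{v,e}$ just after this step has been applied to it. The classification depends only on the first sample and the marker coins. The algorithm can evaluate it for every tuple it receives.

*Proposition 11 (Marking):* For suitable constants $C_0\ge C_1$, with probability at least $9/10$ the following hold for all $v$ and $e\ni v$. The set $H_{v,e}$ has size at most $h$, and each value of $e$ occurs in at most $m_v/k$ tuples of $v$ that are light on $e$.

*Proof:* The expected number of markers in a relation is at most $K(1+\ln m)$. Markov's inequality gives the first claim when $C_0/C_1$ is large.

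Give each tuple an independent uniform number in $[0,1]$, and select markers by comparing it with $K/j$. For a large constant $a$, the first sample has size at most $a\rho m_v$, except with probability $1/a$. Call a tuple *special* if it belongs to the first sample and its number is at most $K/(a\rho m_v)$. This threshold is at most one by (7). Tuples are special independently, with probability $K/(am_v)$. When the sample size bound holds, every special tuple is a marker.

The first $\lceil m_v/k\rceil$ occurrences of a value contain no special tuple with probability at most $\exp(-K/(ak))$. For large $C_1$, a union bound over at most $2rm$ choices of relation, attribute, and value proves the second claim. ∎

From now on we condition on such an outcome. Split each relation into pieces according to the exact set $P_v$ of attributes on which a tuple is light. By multilinearity, $J(f)$ is a sum of $4^{r-1}$ joins of pieces. We keep a separate summary for each and add the estimates.

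Fix one of these joins, with frequency tensors $A_v$. Then $\|A_v\|\le\nu_v$ and $\|A_v\|_1\le m_v$. Along an edge $e\notin P_v$, the tensor $A_v$ is supported on the final set $H_{v,e}$. Let $A'_v$ and $A''_v$ be its scaled tensors in the second and third samples. The conditioning does not affect these samples.

Call $v$ *thin* if $|P_v|=1$ and *wide* if $|P_v|\ge2$. Every edge $e$ has exactly one of four types:

- *Spectral:* $e\in P_x$ for some wide endpoint $x$. One such endpoint is designated the owner of $e$.
- *Paired:* both endpoints are thin and light on $e$.
- *Probed:* exactly one endpoint is light on $e$, and it is thin.
- *Plain:* neither endpoint is light on $e$.

The paired edges form a matching. Every edge in $P_x$ for a wide node $x$ is spectral.

### B. The Estimator

All maps below are independent F-AGMS maps. Each unpaired edge has maps $\Pi_e:\mathbb R^D\to\mathbb R^k$ and $\Theta_e:\mathbb R^k\to\mathbb R^\ell$. Each paired or probed edge has a map $\Phi_e:\mathbb R^D\to\mathbb R^w$. Without a subscript, $\Pi$ or $\Theta$ means application along every index of a tensor.

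Let $Y_v$ be obtained from $A'_v$ by applying the maps in the middle column of the table. The last column is used at the end of the stream.

| Edge $e$ at node $v$ | While streaming | When estimating |
|---|---|---|
| $e\notin P_v$ | $\Theta_e\Pi_e$ | identity |
| $e\in P_v$, spectral | $\Pi_e$ | $\Theta_eU_e$ |
| $e\in P_v$, probed | $\Phi_e$ | $\Theta_e\Pi_eQ_e\Phi_e^T$ |
| $e\in P_v$, paired | $\Phi_e$ | identity |

The summary consists of the sets $H_{v,e}$ and the following counters:

1. A node that is not wide stores $Y_v$ in full.
2. A wide node stores $\Gamma_vY_v$. The map $\Gamma_v$ treats $Y_v$ as one vector and has width $w\ell^{\Delta-1}$.
3. The owner $x$ of a spectral edge $e$ stores the $k\times k$ matrix $S''_e=(\Pi A''_x)^{(e)}\Psi_e^T$. The map $\Psi_e$ has width $k$ and acts on the column index.

For a spectral edge, $U_e$ is the orthogonal projection onto the top $\ell$ left singular vectors of $S''_e$. For a probed edge, $Q_e$ is the coordinate projection onto $H_{x,e}$, where $x$ is the endpoint that is not light.

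To estimate, use $\Gamma_v^T\Gamma_vY_v$ in place of $Y_v$ at each wide node. Apply the last column of the table, and return the contraction of the resulting tensors.

Items 1 and 2 take $O(w\ell^{\Delta-1})=O(\Lambda^5\ell^{\Delta+2}/\rho^2)$ counters. Item 3 takes $O(\Lambda^6\ell^4/\rho^2)$ counters and occurs only if $\Delta\ge2$. Counters hold unscaled integers. The sets and hash seeds fit within the same bound.

A tuple changes at most one counter in each array. All tensors formed during estimation have size polynomial in $\Lambda/(p\varepsilon)$, since $Q_e\Phi_e^T$ is evaluated only on $H_{x,e}$. This proves the resource bounds in Proposition 10.

### C. Analysis

We write $X\lesssim Y$ if, for every fixed $\delta>0$, we have $X=O(Y)$ except with probability $\delta$. Bounds on first or second moments give such statements through Markov's inequality. Only a constant number of them are used, so all can be made to hold together with probability at least $9/10$.

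Define reference tensors $B_u$ as follows:

- Merge the endpoints $v,x$ of each paired edge $e$ into one node $u$, with $B_u=A_v\times_eA_x$ and $\nu_u=\nu_v\nu_x$.
- At the light endpoint $u$ of a probed edge $e$, put $B_u=Q_eA_u$.
- At all other nodes, put $B_u=A_u$.

The other endpoint of a probed edge is supported on the range of $Q_e$, so $J(B)=J(A)$. Also $\|B_u\|\le\nu_u$. Put $T_u=\Pi B_u$. Proposition 2 gives
$$\|T_u\|\lesssim\nu_u,\qquad|J(T)-J(A)|\lesssim\varepsilon\nu. \tag{8}$$

For a spectral edge $e\in P_v$, let $L_{v,e}(a)$ count the tuples of $A_v$ that $\Pi_e$ sends to bucket $a$. Propositions 3 and 11 give
$$\max_aL_{v,e}(a)\lesssim\Lambda m_v/k. \tag{9}$$

The first step shows that the learned projections preserve the join.

*Proposition 12 (Subspace):* If $x$ owns the spectral edge $e$, then $\|(I-U_e)T_x^{(e)}\|_{\rm op}\lesssim\varepsilon\nu_x$.

*Proof:* Put $V=T_x^{(e)}$, $S=V\Psi_e^T$, and $\Xi=S''_e-S$. Each tuple of $A_x$ is sent to one cell of $S$.

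By (9), the maximum number of tuples sent to a row is $\lesssim\Lambda m_x/k$. Since $x$ is wide, it has a second light edge, whose bucket is part of the column index of $V$. The same bound therefore holds for the columns of $V$. Applying Proposition 3 to $\Psi_e$, the maximum number of tuples sent to a column of $S$ is $\lesssim\Lambda^2m_x/k$.

We use the matrix Bernstein inequality [16, Theorem 6.1.1]. If $\Xi$ is a sum of independent centered $k\times k$ matrices, each of spectral norm at most $\beta$, then
$$E\|\Xi\|_{\rm op}\le\sqrt{2\sigma^2\ln(2k)}+\tfrac13\beta\ln(2k),$$
where $\sigma^2=\max(\|E\,\Xi\Xi^T\|_{\rm op},\|E\,\Xi^T\Xi\|_{\rm op})$.

Given the maps, each tuple contributes an independent centered matrix supported on one cell, and we can take $\beta=1/\rho$. Both matrices defining $\sigma^2$ are diagonal. Their entries are at most the row or column counts divided by $\rho$. Hence
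$$\|\Xi\|_{\rm op}\lesssim\sqrt{\frac{\Lambda^3m_x}{k\rho}}+\frac\Lambda\rho\lesssim\varepsilon\nu_x,$$
by $m_x\le\nu_x^2$ and (7).

Write $\sigma_j(\cdot)$ for the $j$-th singular value. Weyl's inequality and $\|S\|\lesssim\nu_x$ give
$$\|(I-U_e)S\|_{\rm op}\le\sigma_{\ell+1}(S''_e)+\|\Xi\|_{\rm op}\le\frac{\|S\|}{\sqrt\ell}+2\|\Xi\|_{\rm op}\lesssim\varepsilon\nu_x .$$
Finally, Proposition 2(b) gives $\|SS^T-VV^T\|\lesssim\nu_x^2/\sqrt k\le\varepsilon^2\nu_x^2$. Thus
$$\|(I-U_e)V\|_{\rm op}^2\le\|(I-U_e)S\|_{\rm op}^2+\|SS^T-VV^T\|\lesssim\varepsilon^2\nu_x^2 .\qquad∎$$

Let $\bar T_u=UT_u$, where $U$ applies $U_e$ along every spectral edge on which $u$ is light. An orthogonal projection has the same effect on a contraction whether it is applied at one endpoint or at both. We may therefore insert the projections at their owners, one at a time. Projections increase neither of the norms in (1), so Proposition 12 gives $|J(\bar T)-J(T)|\lesssim\varepsilon\nu$.

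The maps $\Theta_e$ are independent of $\bar T$. Together with (8), Proposition 2 now yields
$$\|\Theta\bar T_u\|\lesssim\nu_u,\qquad|J(\Theta\bar T)-J(A)|\lesssim\varepsilon\nu. \tag{10}$$

Let $\hat T_u$ be the tensor that the estimator computes at $u$, after the paired edges have been contracted. The second step shows that little sampling noise remains in it.

*Proposition 13 (Node Error):* For every node $u$ of the merged tree, $\|\hat T_u-\Theta\bar T_u\|\lesssim\varepsilon\nu_u$.

*Proof:* Write $Z_v=A'_v-A_v$. By Proposition 2(a), an independent F-AGMS map applied to an error tensor preserves its expected squared norm. We use this in each of four cases.

*No light edge.* The error is $\Theta\Pi Z_u$. The tensor $A_u$ has at most $h^\Delta$ nonzero cells, so $\|A_u\|_1\le h^{\Delta/2}\nu_u$. Proposition 1 and (7) give $E\|Z_u\|^2\le\varepsilon^2\nu_u^2$.

*A probed light edge $e$.* Before $\Theta\Pi$ is applied, the error is
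$$Q_eZ_u+Q_e(\Phi_e^T\Phi_e-I)A'_u .$$
Since $u$ is thin, $Q_eA_u$ has at most $h^\Delta$ nonzero cells. The first term is therefore bounded as in the preceding case. By Propositions 1 and 2(c), the second has expected squared norm at most $2h\nu_u^2/(\rho w)\le2\varepsilon^2\nu_u^2$.

*A merged pair $v,x$.* Replacing $A'_v\times_eA'_x$ by $\Phi_eA'_v\times_e\Phi_eA'_x$ causes expected squared error at most $2\nu_v^2\nu_x^2/(\rho^2w)$. This is at most $2\varepsilon^2\nu_u^2$, because $w\ge\ell/\rho^2$. The remaining error is
$$Z_v\times_eA'_x+A_v\times_eZ_x .$$
Fixing a value of $e$ leaves at most $h^{\Delta-1}$ nonzero cells of $A_v$. They contain at most $h^{\Delta/2}\nu_v\le\rho^2\varepsilon^2\nu_v^2$ tuples, by (7). For any fixed tensor $X$, Proposition 1 thus gives
$$E\|Z_v\times_eX\|^2\le\rho\,\varepsilon^2\nu_v^2\|X\|^2 .$$
Take $X=A'_x$, which is independent of $Z_v$ and satisfies $E\|A'_x\|^2\le\nu_x^2/\rho$. This bounds the first term. Exchanging $v$ and $x$ and taking $X=A_v$ bounds the second.

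*A spectral light edge $e$.* All light edges of $u$ are then spectral. Ignoring $\Gamma_u$ for the moment, the error is $\Theta U\Pi Z_u$. The projections come from the third sample, so they are independent of $Z_u$. Given $\Pi$ and $U$, Proposition 1 and (9) imply
$$E\|U\Pi Z_u\|^2\le\frac1\rho\sum_aL_{u,e}(a)\|U_e\mathbf e_a\|^2\lesssim\frac{\Lambda m_u\ell}{\rho k}\le\varepsilon^2\nu_u^2,$$
where we used $\sum_a\|U_e\mathbf e_a\|^2=\ell$.

If $u$ is wide, there is the further error $U(\Gamma_u^T\Gamma_u-I)Y_u$, followed by the maps $\Theta_e$ of the light edges. Those maps are independent of this error. On the space containing $Y_u$, the projection $U$ has rank at most $\ell^\Delta$, and it is independent of $\Gamma_u$. Since $E\|Y_u\|^2\le\nu_u^2/\rho$, Proposition 2(c) bounds the expected squared error by
$$\frac{2\ell^\Delta\nu_u^2}{\rho\,w\ell^{\Delta-1}}\le\frac{2\nu_u^2}h\le2\varepsilon^2\nu_u^2 .\qquad∎$$

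Replace $\Theta\bar T_u$ by $\hat T_u$ one node at a time. Equations (1) and (10) and Proposition 13 give $|J(\hat T)-J(A)|\lesssim\varepsilon\nu$. Summing over the $4^{r-1}$ joins of pieces gives error $O(\varepsilon\nu)$ with probability at least $4/5$, including the marking step. This completes the proof of Proposition 10. ∎

### D. Discussion

Sampling can inflate the squared norm of each relation by a factor $1/p$, and the product estimator multiplies these inflations. Our estimator removes the noise before the full product is formed. The removal involves a single relation or an adjacent pair, so its cost does not accumulate powers of $1/p$ along the tree. In exchange, the summary is not a linear sketch and the estimator need not be unbiased.

For large $n$, the instances of Proposition 9 satisfy the hypothesis of Proposition 10, because $\nu_v\ge\sqrt n$ while $\Lambda$ grows logarithmically in $n$. The two bounds therefore concern the same class of inputs.

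## VIII. Conclusions

For the size of join of two large relations and sufficiently small $\varepsilon$, the estimator of Rusu and Dobra uses optimal space up to the size of a counter, under all three types of sampling. The factor $1/(pq)$ in its interaction term cannot be avoided by any one-pass algorithm.

For a fixed acyclic join of sufficiently large relations under Bernoulli sampling, the factor $p^{-r}$ of the direct extension can be reduced to $p^{-2}$, up to logarithmic factors and a polynomial in $1/\varepsilon$. The exponent two cannot be lowered. For three or more relations, our bounds do not determine the optimal dependence on $\varepsilon$.

## References

[1] F. Rusu and A. Dobra, "Sketching sampled data streams," in *ICDE 2009*.

[2] A. McGregor, A. Pavan, S. Tirthapura, and D. P. Woodruff, "Space-efficient estimation of statistics over sub-sampled streams," *Algorithmica*, vol. 74, no. 2, pp. 787–811, 2016.

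[3] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," in *STOC 1996*.

[4] N. Alon, P. Gibbons, Y. Matias, and M. Szegedy, "Tracking join and self-join sizes in limited storage," *J. Comput. Syst. Sci.*, vol. 64, no. 3, 2002.

[5] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *ICALP 2002*.

[6] G. Cormode and M. Garofalakis, "Sketching streams through the net: distributed approximate query tracking," in *VLDB 2005*.

[7] A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi, "Processing complex aggregate queries over data streams," in *SIGMOD 2002*.

[8] S. Lovett and J. Zhang, "Streaming lower bounds and asymmetric set-disjointness," in *FOCS 2023*.

[9] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," in *STOC 2024*.

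[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, 2004.

[11] C. Estan and G. Varghese, "New directions in traffic measurement and accounting," in *SIGCOMM 2002*.

[12] S. Ganguly, M. Garofalakis, and R. Rastogi, "Processing data-stream join aggregates using skimmed sketches," in *EDBT 2004*.

[13] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, vol. 54, no. 2, 2007.

[14] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, no. 4, 2000.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Theorem 3.1. Oxford University Press, 2013.

[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, no. 1–2, 2015.
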